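\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\nr}{n_{\mathrm{r}}}
\newcommand{\Xr}{X_{\mathrm{r}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{REMO: Regression with marginal information only, and what a reference panel is worth in genome-wide association studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study high-dimensional linear regression when only marginal statistics are released. Existing methods, including the REMI estimator of Huang, Jiao, Liu and Yang, learn the correlation among the predictors from an external reference panel. For a single response, the known minimax rates require that panel to be large. We show that no panel is needed when marginal statistics are available for many responses, as in genome-wide association studies, and different predictors have independent centered effects. Our estimator, REMO, is a convex program in which the unknown correlation matrix is replaced by its worst case. With $K$ traits, its root prediction error is at most the usual group Lasso bound for individual-level data plus $\{bh^2/(2K)\}^{1/2}$. Here $h^2$ is the genetic variance and $b$ bounds the number of causal variants that can be correlated with a given causal variant. The extra term does not depend on the dimension or the condition number. We prove a lower bound of the same order for every dependence graph. We also find the exact constant. For a block of $p$ variants and a panel of size $\nr\geq0$, the minimax risk is $(1+o(1))h^2p/(\nr+4K)$ when $1\ll p\ll\nr+K$ and sampling noise is negligible. In this regime one trait is worth four reference individuals.
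\end{abstract}
Keywords: Genome-wide association studies, marginal information, reference panel, multiple traits, minimax risk.

\section{Introduction}

Consider $K$ linear regression models that share a vector $x=(x_1,\dots,x_p)^\top$ of standardized predictors,
\begin{equation}\label{reg}
y_k=\sum_{j=1}^p x_jB^*_{jk}+\epsilon_k,\qquad k=1,\dots,K,
\end{equation}
where the errors have mean zero and variance $\sigma^2$. A sample of $n$ individuals gives an $n\times p$ matrix $X$ and an $n\times K$ matrix $Y$. In genome-wide association studies (GWAS) the predictors are genetic variants and the responses are traits. The pair $\{X,Y\}$ is rarely shared, while the marginal information $\tY=X^\top Y/n$ is routinely published. What is missing for a joint analysis is the correlation matrix $\Sigma$ of the variants, called the linkage disequilibrium (LD) matrix.

Huang et al.\ \cite{remi} treated the case $K=1$. Their REMI estimator is a Lasso whose Gram matrix is computed from a reference panel $\Xr$ of $\nr$ further individuals. With $s$ significant effects, its squared error is of order $s\log p/n+s\log p/\nr$. They asked why a small panel can be enough. The broader question is how much individual-level data regression needs at all. It matters because the panel has to come from the population under study, and a large matched panel is subject to the same restrictions as the study itself.

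Earlier work on this question falls into three groups. (a) Methods that use a panel. Besides REMI, these include conditional analysis \cite{cojo}, LDpred \cite{ldpred}, lassosum \cite{mak} and the summary-statistic likelihood of \cite{rss}. (b) Theory for such methods. The closest result is that of Li, Cai and Li \cite{lcl}. For one trait with genetic variance $h^2$ and a well-conditioned Gaussian design, they obtained the minimax rate
\begin{equation}\label{lclrate}
\frac{(\sigma^2+h^2)s\log p}{n}+\frac{h^2s\log p}{\nr},
\end{equation}
when $n$ and $\nr$ are large compared with $s\log p$. The individual-level rate then requires $\nr\gtrsim nh^2/\sigma^2$. Benner et al.\ \cite{benner} also concluded that the panel must grow with the study, and further costs of a finite panel are quantified in \cite{frostig,su,zzz}. (c) Identification without a panel. LD is not needed in a region with a single causal variant \cite{maller}. A trait with no genetic effects has $z$-scores with covariance $\Sigma$ \cite{rss}, so it can serve as one reference individual. Independent component analysis \cite{comon} and dictionary learning \cite{sww} can factor a product such as $\Sigma B^*$, but they rely on non-Gaussianity or on very sparse columns.

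Biobanks now publish marginal information for thousands of traits, which raises three questions. First, can joint effects be estimated from these statistics with $\nr=0$, when every trait is affected by many correlated variants? Second, how many traits are needed to match individual-level data? Third, how does a trait compare with a reference individual? We answer these questions for independent centered effects, and we call the approach ``\underline{re}gression with \underline{m}arginal information \underline{o}nly'' (REMO). Its starting point is that the least squares criterion, summed over traits, does not depend on LD when the coefficient matrix has orthogonal rows. There is no conflict with \eqref{lclrate}, which concerns one trait and worst-case effects. We know of no earlier risk bounds for this problem without a panel.

The paper proceeds as follows. Section~\ref{model} defines REMO and describes its use in GWAS. Section~\ref{alg} covers computation and tuning. Section~\ref{theory} states the upper bounds, the lower bound and the exact minimax constant. Section~\ref{disc} discusses limitations, and the Appendix contains the proofs.

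\section{The REMO model}\label{model}
\subsection{The REMO model}

For a matrix $B$, let $B_j$ be its $j$-th row, $\|B\|_{2,1}=\sum_j\|B_j\|$, and $\|B\|_0$ the number of its nonzero entries. We write $\ip{\cdot}{\cdot}$ for the trace inner product, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or operator norm. For $R\succeq0$ put $\|B\|_R^2=\tr(B^\top RB)$. Throughout, $p\geq2$, and $C$ is an absolute constant that may change from line to line.

We write the marginal information as
\begin{equation}\label{marg}
\tY=\Sigma B^*+\Xi\in\mathbb{R}^{p\times K},
\end{equation}
where $\Xi$ is sampling noise. Let $G$ be a known graph on $\{1,\dots,p\}$ in which $j\sim l$ means that variants $j\neq l$ may be correlated. All that is known about $\Sigma$ is that it lies in
\[
\cR=\{R\succeq0:\ R_{jj}=1\text{ for all }j,\ \ R_{jl}=0\text{ if }j\neq l\text{ and }j\not\sim l\}.
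\]
If $G$ is complete, then $\cR$ is the set of all correlation matrices.

With individual-level data one would minimize $\|B\|_\Sigma^2-2\ip{B}{\tY}$ plus a penalty. The first term is unknown in general. However, let
\[
\cO=\{B\in\mathbb{R}^{p\times K}:\ \ip{B_j}{B_l}=0\text{ whenever }j\sim l\}.
\]
For $B\in\cO$ and $R\in\cR$, every off-diagonal term of $\|B\|_R^2=\sum_{j,l}R_{jl}\ip{B_j}{B_l}$ vanishes. Thus
\begin{equation}\label{key}
\|B\|_R^2=\|B\|_F^2\qquad\text{for all }B\in\cO,\ R\in\cR .
\end{equation}
On $\cO$, the individual-level criterion can therefore be evaluated exactly from marginal information. For $K=1$, membership in $\cO$ forbids two correlated causal variants. For large $K$ it is a mild restriction, because independent vectors in $\mathbb{R}^K$ are nearly orthogonal.

The set $\cO$ is not convex, so we replace the constraint by a worst case over LD:
\begin{equation}\label{remow}
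\hB^{\mathrm w}\in\arg\min_{B}\ \max_{R\in\cR}\|B\|_R^2-2\ip{B}{\tY}+\lambda\|B\|_{2,1}.
\end{equation}
We call this REMO-W. The objective is convex, and it is coercive because $I\in\cR$. It dominates the individual-level group Lasso objective everywhere and equals it on $\cO$.

\subsection{REMO in GWAS}

We use the following form of the random-effects assumption that also underlies LD score regression \cite{ldsc}.

\begin{itemize}
\item[(E)] The rows of $B^*$ are independent, with $\E B_j^*=0$ and $\E[B_j^{*\top}B^*_j]\preceq v_jI_K$ for unknown $v_j\geq0$.
\end{itemize}
Put $h^2=\sum_jv_j$. This is the genetic variance of each trait when $\E[B_j^{*\top}B^*_j]=v_jI_K$. The effects may be Gaussian, sparse or heavy-tailed. If the traits have a genetic correlation matrix $\Lambda$, each $v_j$ is multiplied by $\|\Lambda\|$, so that $K/\|\Lambda\|$ acts as an effective number of traits.

We consider two models for the noise.
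\begin{itemize}
\item[(G)] $\Xi=\sqrt{\nu}\,\Sigma^{1/2}W$, where $\nu=\sigma^2/n>0$ and $W$ has i.i.d.\ $\mathcal N(0,1)$ entries independent of $B^*$.
\item[(S)] Given $B^*$, column $k$ of $\tY$ is an average of at least $n\geq\log(pK)$ independent copies of $xy_k$. Here $\E xx^\top=\Sigma$, $\E x\epsilon_k=0$, and the sub-Gaussian norms satisfy $\|x_j\|_{\psi_2}\|y_k\|_{\psi_2}\leq\tau$.
\end{itemize}
Model (G) is the exact law of $\tY$ for a fixed design with $X^\top X/n=\Sigma$ and i.i.d.\ normal errors. With $\Sigma$ the population LD matrix, it is the usual likelihood for summary statistics \cite{rss}. Model (S) is the random design setting of \cite{remi}, and it allows the cohorts of different traits to overlap arbitrarily.

The penalty in \eqref{remow} is suited to the case where most variants affect no trait. Two further estimators allow each trait to have its own sparse support. Define $\cT:\mathbb{R}^{p\times K}\to\cO$ recursively by
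\begin{equation}\label{gs}
(\cT\Theta)_j=\Theta_j-\Theta_jP_j,
\end{equation}
where $P_j$ is the orthogonal projection onto $\mathrm{span}\{(\cT\Theta)_l:l<j,\ l\sim j\}$. This is the sequential orthogonalization used for orthogonal representations of graphs \cite{lss}. For $\Theta$ in the lattice $\sqrt\nu\,\mathbb{Z}^{p\times K}$, let $c(\Theta)=\sum_{\Theta_{jk}\neq0}\log(4p\Theta_{jk}^2/\nu)$. The search estimator REMO-S is $\hB^{\mathrm s}=\cT\widehat\Theta$, where
\begin{equation}\label{remos}
\widehat\Theta\in\arg\min_{\Theta\in\sqrt\nu\,\mathbb{Z}^{p\times K}}\ \|\cT\Theta\|_F^2-2\ip{\cT\Theta}{\tY}+4\nu c(\Theta).
\end{equation}
The penalty is a description length in the sense of \cite{barron}.

The likelihood estimator REMO-L applies to a single LD block and estimates $\Sigma$ itself:
\begin{equation}\label{remol}
\hR=\arg\min\big\{\tr(\tY^\top R^{-1}\tY)+K\nu\log\det R:\ R\succ0,\ R_{jj}\leq1\text{ for all }j\big\}.
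\end{equation}
This is the likelihood of a model with no genetic effects. The effects are absorbed by the Lagrange multipliers. Indeed, stationarity reads $\tY\tY^\top/K=\hR\widehat D\hR+\nu\hR$ with $\widehat D\succeq0$ diagonal, and $\E\tY\tY^\top/K$ has the same form under (E) and (G).

\section{Algorithm and Practical Issues}\label{alg}
\subsection{Algorithm}

Since $I$ is strictly feasible in $\cR$, semidefinite duality gives
\[
\max_{R\in\cR}\|B\|_R^2=\min\{\tr M:\ M\succeq BB^\top,\ M_{jl}=0\text{ for }j\sim l\}.
\]
Hence REMO-W is the conic program
\[
\min_{B,M}\ \tr M-2\ip{B}{\tY}+\lambda\|B\|_{2,1}\quad\text{subject to}\quad
\begin{pmatrix}M&B\\B^\top&I_K\end{pmatrix}\succeq0,\quad M_{jl}=0\ \ (j\sim l).
\]
It separates over the connected components of $G$ and can be solved in polynomial time. REMO-L is a convex program in $R^{-1}$. REMO-S requires an exhaustive search.

Suppose that $G$ is complete, $\lambda=0$ and $\tY$ has rank $p$. Let $R$ minimize $\tr(\tY^\top R^{-1}\tY)$ over correlation matrices. This program is known in differential privacy \cite{yuan,denisov}, and \cite[Section 3]{denisov} shows that $\tY\tY^\top=RDR$ with $D$ diagonal and gives a fixed-point iteration for $D$. It follows that $R^{-1}\tY\in\cO$, and so $\hB^{\mathrm w}=R^{-1}\tY$. The same algebra appears in the construction of the uncorrelated factors closest to a given set of factors \cite{meucci}. Those works optimize for a known input matrix and do not consider regression with an unknown design.

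\subsection{The LD graph}

The graph can be built from genomic positions, for example by joining variants within a fixed distance. The block-diagonal approximation in \cite{remi} corresponds to a disjoint union of cliques. Adding edges never invalidates the assumption $\Sigma\in\cR$, and only edges between two causal variants enter the bounds for REMO-W and REMO-S.

\subsection{Choice of regularization parameter $\lambda$}

For REMO-W we take
\begin{equation}\label{lam}
\lambda=4\sqrt\nu\,(\sqrt K+\sqrt{6\log p})\ \text{ under (G)},\qquad
\lambda=C\tau\sqrt{K\log(pK)/n}\ \text{ under (S)},
\end{equation}
with $C$ large enough. Neither choice uses validation data or the set of causal variants.

\section{Theoretical properties}\label{theory}

We measure accuracy by $\|\hB-B^*\|_\Sigma^2/K$, the prediction error averaged over traits. Its expectation over effects and data is denoted by $\Risk(\hB)$. When $\Sigma\succeq\phi I$, dividing by $\phi$ gives a bound on the estimation error.

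Let $\cA$ be a set of $s\geq1$ variants outside which the rows of $B^*$ vanish, and let $\cI=\cA^c$. Under (E) we take $\cA=\{j:v_j>0\}$. Let $b$ and $\bar b$ be the maximum and average degree of the subgraph of $G$ induced by $\cA$. Define
\begin{equation}\label{delta}
\delta=\min_{B\in\cO,\ B_\cI=0}\|B-B^*\|_\Sigma,\qquad
\rho=\frac1K\sum_{j<l,\ j\sim l}\min(v_j,v_l)\leq\frac{bh^2}{2K}.
\end{equation}
The minimum is attained because of \eqref{key}. The inequality holds since only edges within $\cA$ contribute, and each contributes at most $(v_j+v_l)/2$. The restricted eigenvalue condition for the group Lasso \cite{lounici} is that, for some $\phi_0>0$,
\begin{equation}\label{re}
\|\Delta\|_\Sigma^2\geq\phi_0\|\Delta_\cA\|_F^2\quad\text{whenever}\quad\|\Delta_\cI\|_{2,1}\leq3\|\Delta_\cA\|_{2,1}.
\end{equation}

\begin{theorem}\label{upper}
Let $\Sigma\in\cR$. Under (E), $\E\delta^2/K\leq\rho$. Moreover, the following hold.

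(i) Assume \eqref{re}. For every $B^*$ and $\Xi$, if $\lambda\geq4\max_j\|\Xi_j\|$, then
\[
\|\hB^{\mathrm w}-B^*\|_\Sigma\leq\delta+\tfrac32\lambda\sqrt{s/\phi_0}.
\]
In particular, under (S) with $\lambda$ as in \eqref{lam}, with probability at least $1-1/p^2$,
\[
\frac{\|\hB^{\mathrm w}-B^*\|_\Sigma}{\sqrt K}\leq\frac{\delta}{\sqrt K}+C\tau\sqrt{\frac{s\log(pK)}{n\phi_0}}.
\]

(ii) Under \eqref{re}, (E) and (G), with $\lambda$ as in \eqref{lam},
\[
\Risk(\hB^{\mathrm w})^{1/2}\leq\sqrt\rho+9\Big(1+\sqrt{\frac{6\log p}{K}}\Big)\sqrt{\frac{\sigma^2s}{n\phi_0}}.
\]

(iii) Under (G), with $\lambda=0$ and no eigenvalue condition,
\[
\Risk(\hB^{\mathrm w})^{1/2}\leq(\E\delta^2/K)^{1/2}+2\sqrt{\sigma^2\,\mathrm{rank}(\Sigma)/n}.
\]
\end{theorem}

\begin{rem}
The term involving $\lambda$ in (i) is the standard bound for the group Lasso with $\Sigma$ known. The whole cost of not knowing $\Sigma$ is the term $\delta$. Thus $bh^2/(2K)$ takes the place of the panel term $h^2s\log p/\nr$ in \eqref{lclrate}, and both $p$ and $s$ may be far larger than $K$. For example, $b=20$ and $K=1000$ give $\rho\leq0.01h^2$, however strong the LD is.
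\end{rem}

The next theorem concerns traits with different supports. Then $s$ may be as large as $p$, although each trait has few causal variants.

\begin{theorem}\label{own}
Assume (G).

(i) Assume (E) and $\E\|B^*\|_0\leq Ks_0$ for some $s_0\geq1$. For every $\Sigma\in\cR$, singular or not,
\[
\Risk(\hB^{\mathrm s})\leq\frac{13\sigma^2s_0}{n}\log\Big\{8p\Big(1+\frac{nh^2}{\sigma^2}\Big)\Big\}+\frac{4bh^2}{K}.
\]

(ii) Let $G$ be complete, $\Sigma\succ0$ and $K\geq26p$. For every fixed $B^*$, with probability at least $1-3e^{-p/2}$,
\[
\|\hR^{-1}\tY-\Sigma^{-1}\tY\|_\Sigma\leq\delta+18p\sqrt\nu,\qquad
\|\Sigma^{1/2}\hR^{-1}\Sigma^{1/2}-I\|_F\leq\sqrt{\frac3K}\Big(\frac{\delta}{\sqrt\nu}+18p\Big).
\]
Suppose also that $\Sigma\succeq\phi I$, and obtain $\hB^{\ell}$ by soft thresholding the entries of $\hR^{-1}\tY$ at level $2\sqrt{\nu\log(pK)/\phi}$. Then, with probability at least $1-3e^{-p/2}-1/(pK)$,
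\[
\|\hB^{\ell}-B^*\|_F\leq\phi^{-1/2}\Big\{4\sqrt{\nu\|B^*\|_0\log(pK)}+\delta+18p\sqrt\nu\Big\}.
\]
\end{theorem}

\begin{rem}
When $nh^2/\sigma^2$ is polynomial in $p$, the first term in (i) is the usual sparse regression rate $\sigma^2s_0\log p/n$ for individual-level data. Part (ii) gives a comparable bound in polynomial time, with an extra $\sigma^2p^2/(nK)$ per trait. It also recovers the individual-level least squares estimate $\Sigma^{-1}\tY$ and the LD matrix. Under (E), with $nh^2\leq\sigma^2p$, the error of $\hR$ is of order $p/\sqrt K$, as for the sample covariance matrix of $K$ reference individuals.
\end{rem}

We turn to optimality. In the next two theorems the data are $\tY$ and a panel $\Xr$ of $\nr\geq0$ i.i.d.\ $\mathcal N(0,\Sigma)$ rows, independent of $(B^*,\tY)$. As in the lower bound of \cite{lcl}, the sums of squares of the responses are not part of the data.

\begin{theorem}\label{lower}
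Fix any graph $G$ and any set $\cA$ of $s$ variants. Assume (G), and let the entries of $B^*_\cA$ be i.i.d.\ $\mathcal N(0,h^2/s)$. Put $t=\sigma^2s/(nh^2)$. For $0<\varepsilon\leq1/2$, every estimator, even one that knows $\cA$, $h$ and $\sigma$, satisfies
\[
\sup_{\Sigma\in\cR,\ \|\Sigma-I\|\leq\varepsilon}\Risk(\hB)\geq(1-C\varepsilon)\left[\frac{\sigma^2s}{(1+t)n}+\frac{\bar bh^2}{(1+t)^3\{\nr+4K+C(b+\log s)/\varepsilon^2\}}\right].
\]
\end{theorem}

\begin{rem}
In this setting $\rho=\bar bh^2/(2K)$. Let $\nr=0$, $t\leq1$ and $K\geq b+\log p$. By Theorems \ref{upper}(ii) and \ref{lower}, the minimax risk over $\{\Sigma\in\cR:\Sigma\succeq I/2\}$ is of order
\[
\frac{\sigma^2s}{n}+\frac{\bar bh^2}{K}
\]
for every $G$ and $\cA$, and REMO-W attains it without knowing $\cA$ or $h$. The first term is the rate when $\Sigma$ is known. So marginal information alone gives the individual-level rate if and only if $K\gtrsim\bar b\cdot nh^2/(\sigma^2s)$. This is the average number of causal neighbors times the signal-to-noise ratio of one causal variant.
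\end{rem}

\begin{theorem}\label{exact}
Assume (G), and let $G$ be complete. Let $\mathcal M=\inf_{\hB}\sup\Risk(\hB)$. The supremum is over all positive definite correlation matrices $\Sigma$ and all $v_j\geq0$ with $\sum_jv_j\leq h^2$, the entries $B^*_{jk}\sim\mathcal N(0,v_j)$ being independent. If $p\to\infty$, $p=o(\nr+K)$ and $\nr+K=o(nh^2/\sigma^2)$, then
\[
\mathcal M=(1+o(1))\,\frac{h^2p}{\nr+4K}.
\]
For $\nr=0$, this risk is attained by REMO-W with $\lambda=0$.
\end{theorem}

\begin{rem}
The last condition says that uncertainty about LD is the main source of error. The factor four has a simple origin. With equal variances, a trait has covariance nearly proportional to $\Sigma^2$, while a reference individual has covariance $\Sigma$. Near $\Sigma=I$ the former changes twice as fast, which gives four times the Fisher information. The upper bound shows that no other LD matrix or variance profile is harder.
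\end{rem}

\section{Discussion}\label{disc}

We have shown that marginal statistics for many traits can replace the reference panel in regression with marginal information. The cost is of order $bh^2/K$, it is attained by a convex program, and it cannot be improved in general. When LD uncertainty dominates, traits and reference individuals enter the minimax risk only through $\nr+4K$.

The main assumption is that nearby causal variants have unrelated effect profiles across traits. It fails when two variants act through the same gene and have proportional profiles. Theorems \ref{upper}(i) and \ref{own}(ii) still hold in that case, but $\delta$ need not be small. The assumption also cannot be checked within one noiseless block, because every $\tY$ of rank $p$ factors as a correlation matrix times an element of $\cO$ (Section~\ref{alg}). Our results are theoretical, and the size of $\delta$ in real data remains to be measured.

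Two mathematical questions are left open. For general graphs, the leading constants of the LD term in Theorems \ref{upper} and \ref{lower} differ by a factor of two. We also do not know whether the bound of Theorem \ref{own}(i) can be attained in polynomial time for well-conditioned $\Sigma$.

\section*{Appendix}

We begin with three known facts about Gaussian matrices.

\begin{lemma}\label{facts}
(a) \cite[Corollary 5.35]{versh}. Let $\Gamma$ be $p\times N$, $p\leq N$, with i.i.d.\ $\mathcal N(0,1)$ entries. Its largest singular value exceeds $\sqrt N+\sqrt p+u$ with probability at most $e^{-u^2/2}$. Its smallest singular value is below $\sqrt N-\sqrt p-u$ with probability at most $e^{-u^2/2}$.

(b) \cite{rosen}. If $N>p+3$, then
\[
\E(\Gamma\Gamma^\top)^{-1}=\frac{I}{N-p-1},\qquad \E(\Gamma\Gamma^\top)^{-2}=\frac{(N-1)I}{(N-p)(N-p-1)(N-p-3)}.
\]

(c) \cite[Theorem 1.1]{bvh}. Let $\Theta$ be a symmetric $s\times s$ matrix with independent $\mathcal N(0,\eta^2)$ entries on the edges of a graph of maximum degree $b$, and zeros elsewhere. Then $\E\|\Theta\|\leq C_0\eta\sqrt{b+\log s}$ for an absolute constant $C_0$.
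\end{lemma}

Lemmas \ref{noise}--\ref{polar} are used for the upper bounds, and Lemma \ref{prior} for the lower bound.

\begin{lemma}\label{noise}
Under (G) or (S), with $\lambda$ as in \eqref{lam}, the event $\mathcal E=\{4\max_j\|\Xi_j\|\leq\lambda\}$ has probability at least $1-1/p^2$.
\end{lemma}
\textbf{Proof of Lemma \ref{noise}.}
Under (G), $\Xi_j\sim\mathcal N(0,\nu I_K)$. By Gaussian concentration, $\|\Xi_j\|$ exceeds $\sqrt\nu(\sqrt K+\sqrt{6\log p})$ with probability at most $p^{-3}$. Under (S), $\Xi_{jk}$ is an average of at least $n$ independent centered variables with sub-exponential norm at most $C\tau$. Since $n\geq\log(pK)$, Bernstein's inequality \cite[Corollary 5.17]{versh} shows that $|\Xi_{jk}|$ exceeds $C\tau\sqrt{\log(pK)/n}$ with probability at most $(pK)^{-3}$. A union bound finishes both cases.
$\hfill\Box$

\begin{lemma}\label{orth}
Let $\Theta$ have independent, centered, square integrable rows, and let $P_j$ be as in \eqref{gs}. For every correlation matrix $\Sigma$,
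\[
\E\|\Theta-\cT\Theta\|_\Sigma^2=\sum_j\E\|\Theta_jP_j\|^2 .
\]
Under (E), $\E\delta^2\leq K\rho$.
\end{lemma}
\textbf{Proof of Lemma \ref{orth}.}
The left side equals $\sum_{j,l}\Sigma_{jl}\E\ip{\Theta_jP_j}{\Theta_lP_l}$. For $l<j$, both $P_j$ and $\Theta_lP_l$ are functions of $\Theta_1,\dots,\Theta_{j-1}$, while $\Theta_j$ is centered and independent of these rows. The off-diagonal terms therefore vanish, and $\Sigma_{jj}=1$ gives the identity.

The quantity $\delta$ does not depend on the labeling of the variants, so assume $v_1\geq\dots\geq v_p$. The matrix $\cT B^*$ lies in $\cO$ and vanishes on $\cI$. By (E) and independence,
\[
\E\|B_j^*P_j\|^2\leq v_j\,\E\,\tr P_j\leq v_j\,\#\{l<j:l\sim j\}.
\]
In the sum over $j$, each edge contributes the value of $v$ at its later endpoint, which is the smaller of the two. The sum is $K\rho$.
$\hfill\Box$

\begin{lemma}\label{polar}
Let $G$ be complete and $K\geq p$. Let the entries $B^*_{jk}\sim\mathcal N(0,v_j)$ be independent, with $\sum_jv_j\leq h^2$. For every correlation matrix $\Sigma$,
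\[
\frac{\E\delta^2}{K}\leq h^2\Big\{\frac{p+1}{4K}+C\Big(\frac pK\Big)^{3/2}\Big\}.
\]
\end{lemma}
\textbf{Proof of Lemma \ref{polar}.}
Write $B^*=D^{1/2}\Gamma$, where $D=\mathrm{diag}(v_j)$ and $\Gamma$ is standard Gaussian. Put $H=\Gamma\Gamma^\top/K$ and $B'=D^{1/2}H^{-1/2}\Gamma$. Then $B'B'^\top=KD$, so $B'\in\cO$ and $B'_\cI=0$. Also
\[
(B^*-B')(B^*-B')^\top=KD^{1/2}(H^{1/2}-I)^2D^{1/2}.
\]
By orthogonal invariance, $\E(H^{1/2}-I)^2=aI$ for a scalar $a$. Hence $\E\delta^2\leq Ka\,\tr(\Sigma D)\leq Kah^2$.

The function $g(u)=(1+\sqrt{1+u})^{-2}$ is convex and decreasing on $[-1,\infty)$, with $g(-1)=1$ and $g(0)=1/4$. Therefore $(\sqrt{1+u}-1)^2=u^2g(u)\leq u^2/4+3|u|^3/4$. Applying this to the eigenvalues of $H-I$ gives
\[
a\leq\frac{\E\,\tr(H-I)^2}{4p}+\frac34\E\|H-I\|^3 .
\]
Here $\E\,\tr(H-I)^2=p(p+1)/K$. Integrating the tails in Lemma \ref{facts}(a) gives $\E\|H-I\|^3\leq C(p/K)^{3/2}$.
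$\hfill\Box$

\begin{lemma}\label{prior}
Consider a graph with $s$ vertices, $m\geq1$ edges and maximum degree $b$. Identify $\theta\in\mathbb{R}^m$ with the symmetric matrix $\Theta$ having these entries on the edges and zeros elsewhere. For every $\varepsilon>0$ there is a Lipschitz probability density $\pi$, supported on $\{\|\Theta\|\leq\varepsilon\}$, with
\[
\E_\pi\|\nabla\log\pi\|^2\leq Cm(b+\log s)/\varepsilon^2 .
\]
\end{lemma}
\textbf{Proof of Lemma \ref{prior}.}
Let $\varphi$ be the $\mathcal N(0,\eta^2I_m)$ density with $\eta=\varepsilon/(2C_0\sqrt{b+\log s})$, and let $\chi=(1-\|\Theta\|/\varepsilon)_+$. Lemma \ref{facts}(c) gives $\E_\varphi\chi\geq1/2$, so $\E_\varphi\chi^2\geq1/4$. Take $\pi=\chi^2\varphi/\E_\varphi\chi^2$. Since $0\leq\chi\leq1$ and $\|\nabla\chi\|\leq\sqrt2/\varepsilon$,
\[
\E_\pi\|\nabla\log\pi\|^2\leq4\,\E_\varphi\|2\nabla\chi-\chi\theta/\eta^2\|^2\leq64/\varepsilon^2+8m/\eta^2 ,
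\]
which is the claimed bound.
$\hfill\Box$

\medskip
We can now prove the theorems.

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}.}
The first assertion is in Lemma \ref{orth}. Let $B'$ attain the minimum in \eqref{delta}. Put $\Delta=\hB^{\mathrm w}-B'$ and $r=\|\hB^{\mathrm w}-B^*\|_\Sigma$, so that $\|\Delta\|_\Sigma\leq r+\delta$. At $\hB^{\mathrm w}$, the maximum in \eqref{remow} is at least $\|\hB^{\mathrm w}\|_\Sigma^2$. At $B'$, it equals $\|B'\|_\Sigma^2$ by \eqref{key}. Hence
\[
\|\hB^{\mathrm w}\|_\Sigma^2-2\ip{\hB^{\mathrm w}}{\tY}+\lambda\|\hB^{\mathrm w}\|_{2,1}\leq\|B'\|_\Sigma^2-2\ip{B'}{\tY}+\lambda\|B'\|_{2,1}.
\]
Substituting \eqref{marg} and using $B'_\cI=0$, we obtain
\begin{equation}\label{basic}
r^2-\delta^2\leq2\ip{\Xi}{\Delta}+\lambda(\|\Delta_\cA\|_{2,1}-\|\Delta_\cI\|_{2,1}).
\end{equation}
The bounds on $r$ below are trivial if $r\leq\delta$, so suppose $r>\delta$.

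(i). We have $2\ip{\Xi}{\Delta}\leq\lambda\|\Delta\|_{2,1}/2$, and \eqref{basic} gives
\[
0<r^2-\delta^2\leq\tfrac32\lambda\|\Delta_\cA\|_{2,1}-\tfrac12\lambda\|\Delta_\cI\|_{2,1}.
\]
Thus $\Delta$ lies in the cone of \eqref{re}, and $\|\Delta_\cA\|_{2,1}\leq\sqrt s\|\Delta_\cA\|_F\leq\sqrt{s/\phi_0}\,(r+\delta)$. Dividing by $r+\delta$ proves the first bound. The second follows from Lemma \ref{noise}.

(ii). On $\mathcal E$ we use (i). On $\mathcal E^c$ we use $\ip{\Xi}{\Delta}\leq\sqrt\nu\|W\|_F(r+\delta)$. If the last term of \eqref{basic} is positive, then $\Delta$ lies in the cone, so this term is always at most $\lambda\sqrt{s/\phi_0}\,(r+\delta)$. In both cases
\[
r\leq\delta+\tfrac32\lambda\sqrt{s/\phi_0}+2\sqrt\nu\,\|W\|_F\mathbf 1_{\mathcal E^c}.
\]
By the Cauchy--Schwarz inequality, $\E\|W\|_F^2\mathbf 1_{\mathcal E^c}\leq\sqrt3\,pK\cdot p^{-1}$. The last term therefore has $L^2$ norm at most $3\sqrt{\nu K}$. Applying \eqref{re} to a matrix with one nonzero row shows that $\phi_0\leq1\leq s$. Minkowski's inequality now gives the claim.

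(iii). Let $\Pi$ be the projection onto the range of $\Sigma$. Then $\ip{\Xi}{\Delta}\leq\sqrt\nu\|\Pi W\|_F(r+\delta)$, and \eqref{basic} gives $r\leq\delta+2\sqrt\nu\|\Pi W\|_F$. Finally, $\E\|\Pi W\|_F^2=K\,\mathrm{rank}(\Sigma)$.
$\hfill\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{own}.}
(i). The criterion in \eqref{remos} is at least $4\nu c(\Theta)-\|\tY\|_F^2$, and $c$ has finite sublevel sets, so a minimizer exists. Put $r_\Theta=\|\cT\Theta-B^*\|_\Sigma$ and $\zeta_\Theta=2\ip{\Xi}{\cT\Theta-B^*}$. By \eqref{key}, the criterion equals $r_\Theta^2-\zeta_\Theta+4\nu c(\Theta)$ up to a term free of $\Theta$. Given $B^*$, we have $\zeta_\Theta\sim\mathcal N(0,4\nu r_\Theta^2)$, so $\exp\{(\zeta_\Theta-r_\Theta^2/2)/(4\nu)\}$ has mean one. Moreover,
\[
\sum_\Theta e^{-c(\Theta)}=\Big(1+\sum_{i\in\mathbb{Z}\setminus\{0\}}\frac1{4pi^2}\Big)^{pK}\leq e^K .
\]
Bounding a supremum by a sum and applying Jensen's inequality gives
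\[
\E\sup_\Theta\{\zeta_\Theta-r_\Theta^2/2-4\nu c(\Theta)\}\leq4\nu K .
\]
Now $r_{\widehat\Theta}^2/2$ is at most this supremum plus $r_{\widehat\Theta}^2-\zeta_{\widehat\Theta}+4\nu c(\widehat\Theta)$. By the optimality of $\widehat\Theta$, any square integrable random lattice point $\Theta$ with $(\Theta,B^*)$ independent of $W$ satisfies
\begin{equation}\label{resolv}
\tfrac12K\,\Risk(\hB^{\mathrm s})\leq\E r_\Theta^2+4\nu\,\E c(\Theta)+4\nu K .
\end{equation}

Take $\Theta=B^*+U$, obtained by rounding each entry of $B^*$ to an adjacent lattice value, independently and without bias. Zero entries stay zero. Given $B^*$, the entries of $U$ are independent and centered, with variance at most $\nu/4$. Thus $\E\|U\|_\Sigma^2=\E\|U\|_F^2\leq\nu Ks_0/4$. The rows of $\Theta$ are independent and centered, and $\tr P_j\leq b$ for $j\in\cA$. By Lemma \ref{orth},
\[
\E\|\Theta-\cT\Theta\|_\Sigma^2=\sum_j\big(\E\|B_j^*P_j\|^2+\E\|U_jP_j\|^2\big)\leq bh^2+\nu Ks_0/4 .
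\]
It follows that $\E r_\Theta^2\leq2bh^2+\nu Ks_0$.

Next, $c(\Theta)\leq\sum_{B^*_{jk}\neq0}\log\{8p(1+B_{jk}^{*2}/\nu)\}$. Put $a=h^2/\nu$ and use the tangent bound $\log(1+u)\leq\log(1+a)+(u-a)/(1+a)$. Since $\E\|B^*\|_F^2\leq Kh^2$ and $s_0\geq1$,
\[
\E c(\Theta)\leq Ks_0\Big[\log\{8p(1+a)\}-\frac a{1+a}\Big]+\frac{Ka}{1+a}\leq Ks_0\log\{8p(1+a)\}.
\]
So \eqref{resolv} bounds the risk by $4bh^2/K+\nu[2s_0+8+8s_0\log\{8p(1+a)\}]$. The claim follows because the logarithm exceeds $2$.

(ii). Almost surely $\tY$ has rank $p$. The objective in \eqref{remol} then tends to infinity as $R$ becomes singular, so $\hR$ exists. Put
\[
F=\Sigma^{1/2}B^*,\qquad Z=\Sigma^{-1/2}\tY=F+\sqrt\nu\,W,\qquad N=I-\Sigma^{1/2}\hR^{-1}\Sigma^{1/2}.
\]
The first quantity to be bounded is $r=\|NZ\|_F$. The segment from $\hR$ to $\Sigma$ is feasible, so the derivative of the objective at $\hR$ along it is nonnegative:
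\[
-\tr\{\tY^\top\hR^{-1}(\Sigma-\hR)\hR^{-1}\tY\}+K\nu\,\tr(\hR^{-1}\Sigma-I)\geq0 .
\]
This reads $\ip{N^2-N}{ZZ^\top}\leq-K\nu\,\tr N$, that is,
\begin{equation}\label{foc}
r^2\leq\ip{N}{ZZ^\top-K\nu I}.
\end{equation}
Let $B'$ attain the minimum in \eqref{delta}. Its rows are orthogonal and $\hR_{jj}\leq1$, so $\|B'\|_{\hR}\leq\|B'\|_\Sigma$. Expanding $\|B'-\hR^{-1}\Sigma B^*\|_{\hR}^2\geq0$ gives
\[
\ip{N}{FF^\top}=\|B^*\|_\Sigma^2-\|\Sigma B^*\|^2_{\hR^{-1}}\leq\|B^*\|_\Sigma^2-2\ip{B'}{\Sigma B^*}+\|B'\|_{\hR}^2\leq\delta^2 .
\]
Let $P$ project onto a fixed $p$-dimensional subspace of $\mathbb{R}^K$ that contains the rows of $F$. Put $M=W(I-P)W^\top$ and $J=M-KI-WPW^\top$. Since $F=FP=ZP-\sqrt\nu\,WP$, expanding $ZZ^\top$ in \eqref{foc} gives
\begin{equation}\label{foc2}
r^2\leq\delta^2+2\sqrt\nu\ip{NZ}{WP}+\nu\ip{N}{J}.
\end{equation}

By Lemma \ref{facts}(a), with probability at least $1-3e^{-p/2}$, we have $\|WP\|\leq3\sqrt p$ and the eigenvalues of $M^{1/2}$ lie within $2\sqrt p$ of $\sqrt{K-p}$. For $K\geq26p$ this implies
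\[
\|WP\|_F\leq3p,\qquad M\succeq(K/3)I,\qquad\|J\|_F\leq\sqrt p\,(4\sqrt{pK}+12p)\leq6.4\,p\sqrt K .
\]
Also $r^2\geq\|NZ(I-P)\|_F^2=\nu\,\tr(NMN)$, so $\|N\|_F\leq r\sqrt{3/(\nu K)}$. Now \eqref{foc2} yields $r^2\leq\delta^2+18p\sqrt\nu\,r$, and hence $r\leq\delta+18p\sqrt\nu$. This proves the first two bounds.

The entries of $\Sigma^{-1}\tY-B^*$ are centered normal with variance at most $\nu/\phi$. With probability at least $1-1/(pK)$, none exceeds the threshold $\mu=2\sqrt{\nu\log(pK)/\phi}$ in absolute value. Soft thresholding $\Sigma^{-1}\tY$ then gives a matrix within Frobenius distance $2\mu\|B^*\|_0^{1/2}$ of $B^*$. Soft thresholding is $1$-Lipschitz and $\|\hR^{-1}\tY-\Sigma^{-1}\tY\|_F\leq r/\sqrt\phi$, which gives the last bound.
$\hfill\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.}
We take $\Sigma=I+\Theta$, with $\|\Theta\|\leq\varepsilon$ and $\Theta$ supported on the $m=s\bar b/2$ edges within $\cA$. The data for variants in $\cI$ are then independent of everything else, and their law is free of $\Theta$. They only randomize the estimator, and their part of the loss is nonnegative. We therefore discard these variants.

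Put $v=h^2/s$, so that $t=\nu/v$, and let $Q=(\Sigma+tI)^{-1}$. Given $\Theta$, the columns $z_1,\dots,z_K$ of $\tY$ are i.i.d.\ $\mathcal N(0,V)$, where $V=v\Sigma(\Sigma+tI)$ satisfies
\begin{equation}\label{V}
(1-\varepsilon)^2v(1+t)I\preceq V\preceq\bar vI,\qquad\bar v=(1+\varepsilon)^2v(1+t).
\end{equation}
Given $\Theta$ and the data, column $k$ of $B^*$ is $\mathcal N(Qz_k,\nu Q)$. With $\Delta=\hB-Q\tY$, it follows that
\begin{equation}\label{split}
\Risk(\hB)=\nu\,\tr(\Sigma Q)+\frac{\E\|\Delta\|_\Sigma^2}{K}\geq(1-\varepsilon)\Big\{\frac{\nu s}{1+t}+\frac{\E\|\Delta\|_F^2}{K}\Big\}.
\end{equation}
This settles the case $m=0$. For $m\geq1$, draw $\theta$ from the prior $\pi$ of Lemma \ref{prior}. Expectations now include $\theta$, and we may assume $\E\|\Delta\|_F^2<\infty$. We adapt the van Trees argument \cite{gill} to the data-dependent target $Q\tY$. Let $f_\theta$ be the density of $(\tY,\Xr)$, and let $\partial_{jl}$ be the derivative in the parameter of the edge $\{j,l\}$. Let $S$ be the symmetric matrix with $S_{jl}=\partial_{jl}\log(\pi f_\theta)$ on the edges and zeros elsewhere.

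We first compute $\E\ip{\Delta}{S\tY}$. Fix an ordered pair $j\sim l$ and put $A=e_je_l^\top+e_le_j^\top$. With the data held fixed, $\partial_{jl}\Delta=QAQ\tY$. The prior is Lipschitz with compact support, so integration by parts gives
\[
-\E\big[S_{jl}\ip{\Delta_j}{\tY_l}\big]=\E(QAQ\tY\tY^\top)_{jl}=Kv\,\E(QA\Sigma)_{jl}=Kv\,\E(Q_{jj}+Q_{jl}\Sigma_{jl}).
\]
The second equality uses $\E[\tY\tY^\top\mid\theta]=KV$ and $QV=v\Sigma$. We have $Q_{jj}\geq1/(\Sigma_{jj}+t)=1/(1+t)$ and $|Q_{jl}\Sigma_{jl}|\leq2\varepsilon/(1+t)$. Summing over the $2m$ ordered pairs,
\begin{equation}\label{num}
-\E\ip{\Delta}{S\tY}\geq(1-2\varepsilon)\frac{2mKv}{1+t}.
\end{equation}

We next bound $\E\|S\tY\|_F^2=K\,\E\|Sz_1\|^2$. Since $\partial_{jl}V=v(A\Sigma+\Sigma A+tA)$ and $\|A\|_F^2=2$, we have $\|\partial_{jl}V\|_F\leq2\sqrt2\,v(1+\varepsilon)(1+t)$. By \eqref{V}, the Fisher information for one edge parameter in one trait is
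\[
\tfrac12\|V^{-1/2}(\partial_{jl}V)V^{-1/2}\|_F^2\leq4(1+\varepsilon)^2/(1-\varepsilon)^4 .
\]
In one reference individual it is $\frac12\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F^2\leq(1-\varepsilon)^{-2}$. Write $S=S'+S''$, where $S''$ is the score of $z_1$. Given $\theta$, the matrix $S'$ is independent of $z_1$, and the scores of distinct observations are independent and centered. By Lemma \ref{prior},
\[
\E\|S'z_1\|^2\leq\bar v\,\E\|S'\|_F^2\leq2m\bar v\big\{(1+C\varepsilon)(\nr+4K)+C(b+\log s)/\varepsilon^2\big\}.
\]
Given $\theta$, each $S''_{jl}$ is a centered Gaussian quadratic form with bounded variance, so its fourth moment is bounded. Thus $\E[S''_{jl}(z_1)_l]^2\leq C\bar v$, and
\[
\E\|S''z_1\|^2\leq C\bar v\sum_j\deg(j)^2\leq C\bar v\cdot2mb .
\]
Using $\|Sz_1\|^2\leq(1+\varepsilon)\|S'z_1\|^2+(1+1/\varepsilon)\|S''z_1\|^2$, we obtain
\begin{equation}\label{den}
\E\|S\tY\|_F^2\leq(1+C\varepsilon)\,2mKv(1+t)\big\{\nr+4K+C(b+\log s)/\varepsilon^2\big\}.
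\end{equation}
The Cauchy--Schwarz inequality, \eqref{num} and \eqref{den} give
\[
\frac{\E\|\Delta\|_F^2}{K}\geq\frac{(1-C\varepsilon)\,2mv}{(1+t)^3\{\nr+4K+C(b+\log s)/\varepsilon^2\}}.
\]
Since $2mv=\bar bh^2$, averaging \eqref{split} over $\pi$ completes the proof.
$\hfill\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{exact}.}
Put $\psi=h^2p/(\nr+4K)$. The assumptions give $\nu p=o(\psi)$ and $\psi=o(h^2)$. Apply Theorem \ref{lower} with $s=p$ and $b=\bar b=p-1$. Then $t=\nu p/h^2\to0$. Letting $\varepsilon\to0$ slowly enough that $p/\varepsilon^2=o(\nr+K)$, we get $\mathcal M\geq(1-o(1))\psi$.

For the upper bound, let $B^{\mathrm o}=\Sigma^{-1}\tY$. Then $\Risk(B^{\mathrm o})=\nu p$ and $\E\|B^{\mathrm o}\|_\Sigma^2/K\leq h^2+\nu p$. If $p=o(K)$, Theorem \ref{upper}(iii) and Lemma \ref{polar} show that REMO-W with $\lambda=0$ satisfies
\begin{equation}\label{free}
\Risk(\hB^{\mathrm w})\leq(1+o(1))\,h^2p/(4K),
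\end{equation}
uniformly in $\Sigma$ and $(v_j)$. If $p=o(\nr)$, define $\hB^{\mathrm r}=(\nr-p-1)(\Xr^\top\Xr)^{-1}\tY$. By Lemma \ref{facts}(b), its conditional mean given $(B^*,\tY)$ is $B^{\mathrm o}$, and $\E\|\hB^{\mathrm r}-B^{\mathrm o}\|_\Sigma^2=\omega\,\E\|B^{\mathrm o}\|_\Sigma^2$, where
\[
\omega=\frac{(\nr-1)(\nr-p-1)}{(\nr-p)(\nr-p-3)}-1=(1+o(1))\frac p{\nr}.
\]
For $\alpha\in[0,1]$, the conditional bias--variance decomposition and Minkowski's inequality give
\[
\Risk\big(\alpha\hB^{\mathrm w}+(1-\alpha)\hB^{\mathrm r}\big)\leq\big\{\alpha\,\Risk(\hB^{\mathrm w})^{1/2}+\sqrt{\nu p}\big\}^2+(1-\alpha)^2\omega\,(h^2+\nu p).
\]
It suffices to consider subsequences along which $4K/(\nr+4K)$ converges. If the limit is $1$, then $p=o(K)$ and \eqref{free} is the required bound. If the limit is $0$, then $p=o(\nr)$ and $\alpha=0$ gives the bound. Otherwise both $p=o(K)$ and $p=o(\nr)$ hold. Taking $\alpha=4K/(\nr+4K)$, the risk is at most
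\[
(1+o(1))\,h^2p\Big\{\frac{\alpha^2}{4K}+\frac{(1-\alpha)^2}{\nr}\Big\}=(1+o(1))\,\psi .
\]
This completes the proof.
$\hfill\Box$

\end{document}
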